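\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\epsilon}
\newcommand{\Cost}{\mathsf{Cost}}
\newcommand{\Sim}{\mathsf{Sim}}
\newcommand{\Disc}{\mathsf{Disc}}
\newcommand{\adv}{\mathsf{adv}}
\newcommand{\LPN}{\mathsf{LPN}}
\newcommand{\Maj}{\mathrm{Maj}}
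\newcommand{\clip}{\mathrm{clip}}
\newcommand{\sgn}{\mathrm{sign}}
\newcommand{\tab}{\mathrm{tab}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Retraining Complexity of Flexible Routing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A router decides whether to answer a query with a weak model, send it to an expensive oracle, or abstain. A \emph{flexible} router should adapt to a new loss function and new prices without being retrained. \citet{peale} construct one that competes with all routers that see only the weak model's prediction. We ask whether a flexible router can also compete with supervised routers, each trained for its own task on arbitrary features. Assuming that learning parity with noise (LPN) is hard, no efficient method achieves this from black-box access to the supervised trainer, even with binary labels. The method may take any form, and may draw new data after seeing the loss. We also determine how much retraining is needed. To serve $M$ tasks with regret $\eps$, an efficient system must retrain $\min\{M,\eps^{-2}\}$ times, up to polylogarithmic factors, if LPN is subexponentially hard. Unconditionally, a higher-order predictor that is repaired on demand matches this bound: it serves any number of tasks with $O(\eps^{-2}\log(1/\eps))$ retrainings in total.
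\end{abstract}

\section{Introduction}

Systems that pair a cheap model with an expensive one must decide, query by query, whether the expensive one is worth calling. The answer depends on the downstream loss and on current prices, and both keep changing after deployment.

There are two main ways to cope with this. \textbf{Supervised routers} are fit to one loss and one set of prices. They can use any feature of the query, but every new task requires a new round of training. \textbf{Flexible routers}, proposed by \citet{peale}, learn once how the weak model's loss splits into a reducible and an irreducible part, and then read off a decision for any task. Their guarantee is relative to routers that see only the weak model's prediction. In the experiments of Peale et al., a supervised router sometimes does better on the loss it was trained for.

One would like both advantages at once, and there is good reason to expect them. For binary prediction, the omniprediction theorem turns a supervised learner, in polynomial time, into one predictor that serves a whole family of losses \citep{omni,lossoi}. Peale et al.\ view their router as a higher-order version of this idea, and they single out efficient learning of high-quality higher-order predictors as the next step. This leads to our question: \emph{given a procedure that trains a good router for any one task, can we use it up front and never need it again?}

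\paragraph{Our contribution}
We show that the answer is no, and we find how often the training procedure must be used again. The goal is to be within $\eps$ of the best router in a class, on every task.
\begin{itemize}
\item \textbf{Retraining is unavoidable:} under the LPN assumption, no polynomial-time system achieves this by calling the trainer only in advance. Under subexponential LPN, there is a sequence of $\widetilde\Omega(\eps^{-2})$ tasks on which the system must retrain for more than half of them in expectation.
\item \textbf{Retraining is bounded:} a polynomial-time system serves every sequence of tasks, however long, with $\widetilde O(\eps^{-2})$ retrainings.
\end{itemize}
Thus, in the worst case, retraining for every task is essentially optimal for about $\eps^{-2}$ tasks, and about that many retrainings suffice forever.

\paragraph{Theoretical properties}
The lower bound is the main result, and its point is its generality. The system need not be calibrated, and it need not output a predictor at all. It sees the oracle's exact probabilities on its examples. After seeing the loss it may draw new examples and post-process them as it likes. The proof must therefore show that the system has missed information which only the trainer could supply. We build a router that carries such information, and that no efficient training objective can bring to light until the right loss is announced. The obstacle is purely computational: if $\mathrm{P}=\mathrm{NP}$, no retraining is needed (Proposition~\ref{prop:zero}).

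\section{Related Work}

\textbf{Routing and learning to defer.} Supervised routers for a fixed objective are well studied; see e.g.\ \citet{mozannar} and \citet{routellm}. We use the cost model and decision rule of \citet{peale}, which rest on the higher-order predictors of \citet{ahdritz}. Our results are consistent with theirs. They concern what happens when the benchmark may use the features of the query.

\textbf{Omniprediction.} Binary omnipredictors are learned with polynomially many black-box calls to an agnostic learner \citep{hkrr,omni,lossoi}, and \citet{selective} extend the framework to abstention. We rule out a reduction of this kind for routing. For multiclass labels, \citet{rivkin} prove sample complexity lower bounds for omnipredictors whose decisions are best responses to the prediction. Those bounds hold even against a single known hypothesis, so they depend on the form of the decision rule: an unrestricted system could just use that hypothesis. Our lower bound has no such restriction.

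\textbf{Hardness of calibration.} The closest computational result is due to \citet{ghr}, who show that auditing decision calibration \citep{zhao} is as hard as agnostically learning halfspaces. \citet{tang} give a sample lower bound for auditing it. These results obstruct one sufficient condition for flexibility and leave other approaches open; see \citet{separations} on the gap between such conditions and omniprediction itself. We borrow from \citet{kkms} the observation that a majority correlates noticeably with the parity of its inputs. Our losses are reject-option losses \citep{chow}, used much like the V-shaped losses of \citet{ucal}. The new ingredients are the hidden router, the lemma that masks it, and the packing of about $\eps^{-2}$ hard tasks into one instance.

\textbf{Updating on demand.} Our upper bound is assembled from known parts. It combines loss outcome indistinguishability \citep{lossoi}, here for non-binary outcomes \citep{beyond}, with the practice of updating a model only when a request exposes an error \citep{pmw,bounties}. We show that the resulting number of retrainings is nearly optimal among all efficient systems.

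\section{Problem Formulation}

\subsection{The Routing Framework}

We follow \citet{peale}. Queries $x\in\X$ come from an unknown distribution, and the label space $\Y$ has a fixed size $d\ge2$. The \textbf{oracle} $f^*:\X\to\Delta\Y$ gives the true label distribution. The \textbf{weak model} $f:\X\to\Delta\Y$ takes $m$ known values, as it does after binning and recalibration.

A \emph{configuration} $T=(L,\alpha,\beta)$ consists of penalties $\alpha,\beta\ge0$ and a loss $L(p,v)=\E_{y\sim p}\,\ell(y,v)$ with $\ell\in[0,1]$. The loss is \emph{proper}, meaning that $L(p,p)\le L(p,v)$ for all $p,v$. When $f^*(x)=p$ and $f(x)=v$, the actions predict, route and abstain cost
\[
\Cost(p,v,a;T)=\begin{cases}L(p,v)&a=P,\\ L(p,p)+\alpha&a=R,\\ \beta&a=A.\end{cases}
\]
Routing beats predicting when the \emph{reducible loss} $L(p,v)-L(p,p)$ exceeds $\alpha$. A \emph{router} $r$ takes action $a$ on query $x$ with probability $r_a(x)$, and its cost is
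\[
\Cost_T(r)=\E_x\sum_a r_a(x)\,\Cost(f^*(x),f(x),a;T).
\]

\subsection{Trainers and Retraining}

Let $\cC$ be a class of routers. The benchmark of Peale et al.\ is the class of all functions of $f(x)$. We allow any class that comes with a supervised training procedure.

\begin{definition}[Trainer]
A \emph{trainer} for $\cC$ with tolerance $\tau$ is a possibly randomized procedure. It takes a circuit computing an objective $g(x,p,a)\in[-1,1]$. It returns a router $c\in\cC$ that minimizes $\E_x\sum_a c_a(x)\,g(x,f^*(x),a)$ over $\cC$ to within $\tau$. The router is returned as a subroutine, which later objectives may use.
\end{definition}

This is the usual agnostic learning interface. The objective is arbitrary and need not come from a configuration, so boosting and multicalibration can be run through it.

\begin{definition}[Routing System]
A \emph{routing system} is a randomized algorithm that is given $\eps$ and $f$. It may draw random examples $(x,f^*(x))$, and it may call a trainer whose tolerance $\tau$ it names in advance. It has no other access to $\cC$. After a setup phase it proceeds in steps. In step $j$ it receives a configuration $T_j$ and outputs a router $r_j$, as a program that may use $f$ and the subroutines returned so far.

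The system \emph{retrains} in step $j$ if it calls the trainer during that step. It is \emph{$\eps$-competitive} if for every instance, class, trainer and sequence of configurations, and for each $j$,
\[
\Pr\Big[\Cost_{T_j}(r_j)\le\inf_{c\in\cC}\Cost_{T_j}(c)+\eps\Big]\ge 9/10.
\]
It is \emph{efficient} if $1/\tau$, the setup time and the time per step are polynomial in $1/\eps$, $m$ and the lengths of queries and configurations.
\end{definition}

Calls made during setup do not count as retraining. The supervised approach retrains in every step, and a fully flexible router would never retrain. Throughout, we ignore the rounding of real numbers to polynomially many bits.

\subsection{The Hardness Assumption}

For $S\subseteq[n]$ and $u\in\{\pm1\}^n$, let $\chi_S(u)=\prod_{i\in S}u_i$. In the LPN problem \citep{bfkl}, a uniformly random $S$ is fixed. One then receives independent pairs $(u,y)$, where $u$ is uniform and $y$ is $\chi_S(u)$ flipped with probability $1/4$. Let $\LPN(n)$ be the least size of a randomized circuit that distinguishes such pairs from uniform pairs with advantage $1/6$.

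The \emph{LPN assumption} is that $\LPN(n)\ge n^{\omega(1)}$. The \emph{subexponential LPN assumption} is that $\LPN(n)\ge2^{n^{a}}$ for some $a>0$ and all large $n$. The best known algorithms take time $2^{O(n/\log n)}$ \citep{bkw}.

\section{Limits of Flexible Routing via Hidden Routers}\label{sec:lower}

\subsection{Why Reducible Loss Makes Flexibility Hard}

With binary labels, the cost of predicting is linear in $f^*(x)$, so one predicted number per query serves all losses. The cost of routing is concave in $f^*(x)$, and different losses probe different parts of its distribution. This leaves room to encode $n$ features $u\in\{\pm1\}^n$ so that, for any signed majority of the features, some loss makes that majority the natural routing rule.

We then perturb the data slightly along a secret parity $\chi_S$. No efficient system detects this, but it makes a certain majority on $S$ worse by a little more than $\eps$. The perturbation is too small to change the best decision at any $u$. So even a system that is told $S$ cannot win the loss back.

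Next we add to the class a \emph{hidden router} that does win it back. This router is the majority rule reweighted by a likelihood ratio. On every objective, it performs on the perturbed data as the majority would have performed on the unperturbed data. To anyone who cannot find $S$ it is therefore just a random majority. On such a person's objectives a random majority is almost never better than the best low-degree polynomial, so the trainer has no reason to return it. Once the right loss is announced, it beats every router that the system can build by itself.

Finally, distinct parities are orthogonal, so about $\eps^{-2}$ perturbations fit in one distribution. Any one of them could be accompanied by a hidden router, and only the trainer can tell. The system has to ask each time.

\subsection{Main Result: About $\eps^{-2}$ Retrainings Are Necessary and Sufficient}

\begin{theorem}[Retraining Complexity]\label{thm:main}
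Fix the number of labels $d\ge2$.
\begin{enumerate}
\item[(a)] There is an efficient $\eps$-competitive system that retrains $O(\eps^{-2}\log(1/\eps))$ times on every sequence of configurations.
\item[(b)] Under the subexponential LPN assumption, there is a constant $C$ with the following property. Take any efficient $\eps$-competitive system, any sufficiently small $\eps$, and any integer $1\le M\le\eps^{-2}/\log^C(1/\eps)$. Then on some instance, trainer and sequence of $M$ configurations, the system retrains more than $M/2$ times in expectation.
\end{enumerate}
\end{theorem}

Part (a) is the subject of Section~\ref{sec:upper}. Part (b) follows from an unconditional reduction.

\begin{theorem}[Few Retrainings Break LPN]\label{thm:reduction}
For every $\delta\in(0,1/5]$ there is a $K$ such that the following holds for all large $n$. Let $\eps,\tau\in(0,1)$, an integer $M\ge1$, and $t$ satisfy
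\[
\max\{n,M,\tfrac1\eps,\tfrac1\tau\}\le t\le e^{n^{1-4\delta}},\qquad \tau\ge2^{-n^\delta},\qquad \eps\cdot\min\{M,2\sqrt{Mn}\}\le2^{-11}n^{-7/2}.
\]
Consider an $\eps$-competitive system with tolerance $\tau$. Suppose that whenever $f$ is constant and queries and configurations have at most $n^2$ bits, it completes setup and $M$ steps in time $t$, and retrains at most $M/2$ times in expectation. Then $\LPN(n)\le t^K$.
\end{theorem}

Other choices of parameters give the following.

\begin{corollary}[No Training Once and for All]\label{cor:once}
Under the LPN assumption, for every $\eta>0$, no efficient $\eps$-competitive system always retrains at most $\eps^{-2+\eta}$ times. If $\LPN(n)\ge2^{n^{1-o(1)}}$, then an $\eps$-competitive system with inverse-polynomial tolerance that never retrains needs time $\exp(\eps^{-2/7+o(1)})$.
\end{corollary}

The proofs are in Appendix~\ref{app:lower}.

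\begin{remark}
The hard instances use two labels, a constant weak model, and no abstention. The classes have pseudo-dimension $(n/\tau)^{O(1)}$, so Theorem~\ref{thm:main}(b) still holds if the running time may depend polynomially on that dimension. The trainer fits a low-degree polynomial, and departs from it only when its guarantee forces it to.
\end{remark}

\section{Higher-Order Predictors Repaired on Demand}\label{sec:upper}

\subsection{Basic Check-and-Repair Approach}

Finding a loss on which a predictor fails is hard, but checking a given loss is easy. We use this to prove Theorem~\ref{thm:main}(a).

Put $\eta=\eps/8$ and $k=\lceil d/\eta^2\rceil$. Let $\bar y$ be the mean of a $k$-snapshot, that is, of $k$ independent one-hot labels drawn from $f^*(x)$. The system uses its examples only through such snapshots. Let $\Gamma$ be the set of possible values of $\bar y$, so $|\Gamma|\le(k+1)^d$. Set $\tau=\eta/(2m|\Gamma|)$.

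The system maintains a higher-order predictor $F:\X\to\Delta\Gamma$. As in \citet{peale}, the \emph{best response} to $F$ under $T$ takes the action minimizing $\E_{p\sim F(x)}\Cost(p,f(x),a;T)$, with ties broken in a fixed order. A \emph{test} is a function $h:\X\times\Gamma\to[-1,1]$, and its advantage is
\[
\adv_F(h)=\E\,h(x,\bar y)-\E_x\E_{p\sim F(x)}h(x,p).
\]
To \emph{update $F$ by $h$ at rate $\lambda$} is to multiply each probability $F(x)(p)$ by $e^{\lambda h(x,p)}$ and renormalize. A \emph{cell} is a triple $e=(a,v,p')$ with $a\in\{P,R\}$, $v$ a value of $f$, and $p'\in\Gamma$. For a router $r$, define the tests and the \emph{discrepancy}
\[
h_{r,e}(x,p)=r_a(x)\,\mathbf 1[f(x)=v]\,\mathbf 1[p=p'],\qquad \Disc_F(r)=\sum_e|\adv_F(h_{r,e})|.
\]
Setup starts from the uniform $F$ and runs steps 1 and 2 below. Each new configuration starts at step 3.

\begin{enumerate}
\item \textbf{Train:} For each cell $e=(a,v,p')$ and sign $s$, call the trainer on
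\[
g(x,p,a')=-s\,\mathbf 1[a'=a]\,\mathbf 1[f(x)=v]\,\big(\Pr[\bar y=p'\mid f^*(x)=p]-F(x)(p')\big).
\]
For the returned $c$, estimate $\adv_F(s\,h_{c,e})$ to within $\tau$ from fresh examples. If the estimate exceeds $2\tau$, update $F$ by $s\,h_{c,e}$ at rate $\tau$ and restart this step.
\item \textbf{Store:} Draw and keep a fresh calibration set of polynomial size.
\item \textbf{Check:} Let $r$ be the best response to $F$ under the current configuration. Estimate each $\adv_F(h_{r,e})$ on the stored set. If the absolute values of the estimates sum to at most $2\eta$, output $r$.
\item \textbf{Repair:} Otherwise let $s_e$ be the signs of the estimates. Update $F$ by $\sum_e s_eh_{r,e}$ at rate $\eta$, and go to step 1.
\end{enumerate}

\begin{theorem}[Boundedly Many Repairs]\label{thm:upper}
With probability $9/10$, the following holds for every sequence of configurations, even an infinite one chosen adaptively. Every router that is output costs at most $\eps$ more than the best router in $\cC$ for its configuration. There are at most $2\ln|\Gamma|/\eta^2$ repairs. The time per step, and the total numbers of examples and trainer calls, are polynomial.
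\end{theorem}

The proof is in Appendix~\ref{app:upper}. Between repairs the system draws no new data and leaves $F$ unchanged.

\subsection{When No Retraining Is Needed}

If failed checks can be found in advance, all repairs can be made during setup.

\begin{proposition}\label{prop:zero}
An efficient $\eps$-competitive system that never retrains exists in each of two cases: (i) the losses come from a known list of polynomial length, while $\alpha$ and $\beta$ are arbitrary; (ii) the configurations are arbitrary and $\mathrm P=\mathrm{NP}$.
\end{proposition}

By (i), the difficulty comes from changing the loss and not from changing prices. By (ii), Theorem~\ref{thm:main}(b) cannot be made unconditional without proving $\mathrm P\ne\mathrm{NP}$.

\section{Conclusions}

Under the LPN assumption, supervised routing cannot be made fully flexible by any efficient black-box method. What can be guaranteed is a retraining budget that does not grow with the number of tasks. Higher-order predictors achieve such a budget, and under subexponential LPN it is optimal up to polylogarithmic factors. Our lower bound concerns trainers that optimize a population objective to within a tolerance. It does not cover systems that exploit the structure of a particular class, or that have exact empirical risk minimization on arbitrary datasets. Whether the latter can avoid retraining remains open.

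\appendix

\section{Useful Results about Boolean Functions}

Norms and inner products of functions on $\{\pm1\}^n$ use the uniform measure. Write $\hat h(I)=\ip{h}{\chi_I}$. Let $h^{=i}$ and $h^{\le J}$ be the parts of the Fourier expansion of degree $i$ and of degree at most $J$. We use the hypercontractive inequality \citep[Chapter~9]{odonnell}: for every real $b\ge1$ and every $h$,
\begin{equation}\label{eq:hyper}
\|h\|_{1+b}^2\le\sum_I b^{|I|}\,\hat h(I)^2 .
\end{equation}
The next lemma is a standard consequence.

\begin{lemma}\label{lem:level}
Let $E\subseteq\{\pm1\}^n$ have density $\rho\ge e^{-q}$, and let $|h|=\mathbf 1_E/\rho$. Then $\|h^{=i}\|_2^2\le(e^2q/i)^i$ for $1\le i\le q$.
\end{lemma}

\begin{proof}
Take $b=q/i$. H\"older's inequality and \eqref{eq:hyper} give
\[
\|h^{=i}\|_2^2=\ip{h}{h^{=i}}\le\|h\|_{1+1/b}\;b^{i/2}\,\|h^{=i}\|_2 .
\]
Finally, $\|h\|_{1+1/b}=\rho^{-1/(1+b)}\le e^i$.
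\end{proof}

For a set $S$ of odd size $k$ and $\sigma\in\{\pm1\}^n$, let $\Maj_{S,\sigma}(u)=\sgn(\sum_{i\in S}\sigma_iu_i)$. Write $\Maj_S$ when $\sigma$ is all ones. Then $\widehat{\Maj}_{S,\sigma}(I)=\chi_I(\sigma)\widehat{\Maj}_S(I)$, which vanishes unless $I\subseteq S$ and $I\neq\emptyset$. For $I\subseteq S$ we have
\begin{equation}\label{eq:maj}
\widehat{\Maj}_S(I)^2\le\binom{k}{|I|}^{-1},\qquad |\widehat{\Maj}_S(S)|=2^{1-k}\binom{k-1}{(k-1)/2}\ge\frac1{\sqrt{2k}} .
\end{equation}
The first bound follows from symmetry and Parseval's identity. For the second, average over one variable first. Only ties among the other $k-1$ variables contribute, and their parity is the same at every tie.

\section{Proofs from Section~\ref{sec:lower}}\label{app:lower}

We describe the hard instance, prove Theorem~\ref{thm:reduction} from four lemmas, and then prove the lemmas. Constants may depend on $\delta$, and $o(1)$ refers to $n\to\infty$. Note that $t^{O(1)}=2^{o(n)}$. We take $d=2$ and identify a label distribution with the probability $p$ of label $1$. For larger $d$, give the other labels probability zero and let every loss merge them with label $0$.

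\subsection{The Hard Instance}

\paragraph{Parameters}
Set
\[
\gamma=128\,\eps\sqrt n,\qquad \zeta=\frac\tau{100},\qquad b=2n^\delta,\qquad q=\lceil n^{1-3\delta}\rceil,\qquad J=\Big\lceil\frac{\ln(2/\zeta)}{\delta\ln n}\Big\rceil .
\]
Let $N$ be the number of sets $I\subseteq[n]$ with $|I|\le J$. For large $n$, the hypotheses of the theorem give $J\le q$, $N\le(n/\tau)^{O(1)}\le t^{O(1)}$, and
\begin{equation}\label{eq:small}
\gamma\le\gamma\min\{M,2\sqrt{Mn}\}\le\frac1{16n^3}.
\end{equation}

\paragraph{Secrets}
Independently for each $j\in[M]$, draw a uniform set $S_j\subseteq[n]$ of odd size and a uniform $\sigma^j\in\{\pm1\}^n$. Put
\[
\Maj_j=\Maj_{S_j,\sigma^j},\qquad s_j=-\sgn\ip{\Maj_j}{\chi_{S_j}},\qquad \mu=\gamma\sum_{j=1}^Ms_j\chi_{S_j},\qquad \mu_j=\mu-\gamma s_j\chi_{S_j}.
\]
The sign $s_j$ is uniform and independent of $S_j$. Given $(S_j,s_j)$, the vector $\sigma^j$ is uniform on half of the cube.

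Call the secrets \emph{good} if every $|S_j|\ge n/3$, no $S_j$ is contained in another, and $\|\mu\|_\infty\le1/(16n^3)$. By Hoeffding's inequality and \eqref{eq:small}, this fails with probability at most
\[
2Me^{-n/18}+4M^2(3/4)^n+2^{n+1}e^{-2n}=o(1).
\]
Goodness depends only on the pairs $(S_j,s_j)$. We condition on it from now on.

\paragraph{Data}
Assign the thresholds $\frac1{8n},\frac2{8n},\dots,\frac{2n}{8n}$ bijectively to the pairs $(i,s)\in[n]\times\{\pm1\}$, and call them $\theta_{i,s}$. A \emph{row} $(u,z,p)$ with law $Q$ is drawn as follows. The vector $u\in\{\pm1\}^n$ is uniform, and $z\in\{\pm1\}$ has conditional mean $\mu(u)$. Then $p=\frac12\pm\xi$ with a uniform sign, where:
\begin{itemize}
\item with probability $1/2$, $\xi=(1+z)/4$;
\item otherwise a uniform pair $(i,s)$ is drawn. If $u_i\ne s$ then $\xi=\theta_{i,s}$. If $u_i=s$ then $\xi=\theta_{i,s}\pm\frac1{8n}$, with another uniform sign.
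\end{itemize}
Let $Q_j$ be the same law with $\mu_j$ in place of $\mu$.

The instance is a \emph{table} of independent rows $(u_w,z_w,p_w)\sim Q$, one for each identifier $w\in\{0,1\}^{5n}$. A query is $x=(u_w,w)$ for uniform $w$, with $f^*(x)=p_w$ and $f(x)=1/2$. For a function of $(w,u,z,p)$, we write $\E_{\tab}$ for its average over the table. We write $\E_Q$ for its expectation when $w$ is uniform and the row is an independent draw from $Q$, and likewise $\E_{Q_j}$.

\paragraph{Configurations}
For $0<\theta\le1/4$, let $\ell_\theta(y,v)=\frac12-\theta$ if $|v-\frac12|\le\theta$. Otherwise let $\ell_\theta(y,v)$ be the zero-one loss of rounding $v$. This is the loss of the best choice under $v$ among saying $0$, saying $1$, and paying $\frac12-\theta$. It is therefore proper, and its reducible loss is
\begin{equation}\label{eq:hinge}
L_\theta(p,\tfrac12)-L_\theta(p,p)=(|p-\tfrac12|-\theta)_+ .
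\end{equation}
Let $L_j$ be the average of $L_\theta$ over the thresholds $\theta_{i,\sigma^j_i}$ with $i\in S_j$. Let $\alpha_j\ge0$ be its expected reducible loss when $u$ and $z$ are uniform and independent. Set
\[
T_j=(L_j,\alpha_j,1),\qquad G_j(p)=L_j(p,\tfrac12)-L_j(p,p)-\alpha_j\in[-1,1].
\]
For a router $r$ write $\bar r=2r_R-1$. A router that never abstains is determined by $\bar r$. Abstaining is never cheaper than predicting under $T_j$, so
\begin{equation}\label{eq:cost}
\Cost_{T_j}(r)\ge\E_{\tab}\big[L_j(p,\tfrac12)-\tfrac12G_j\big]-\tfrac12\E_{\tab}[\bar r\,G_j],
\end{equation}
with equality if $r$ never abstains.

\paragraph{Router classes}
No router in our classes abstains. Define an ellipsoid of polynomials and its dual seminorm by
\[
\cV=\Big\{\nu:\ \deg\nu\le J,\ \ \sum_Ib^{|I|}\hat\nu(I)^2\le\tfrac14\Big\},\qquad \|h\|_*=\max_{\nu\in\cV}\ip{\nu}{h}\le\tfrac12\|h^{\le J}\|_2 .
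\]
The class $\cC_0$ consists of the routers $\bar r(u,w)=\clip(\nu(u))$ for $\nu\in\cV$, where $\clip$ truncates to $[-1,1]$. By \eqref{eq:hyper}, every $\nu\in\cV$ satisfies
\begin{equation}\label{eq:clip}
\E|\nu-\clip(\nu)|\le\E|\nu|^{1+b}\le2^{-b}\le\zeta .
\end{equation}
For $j\in[M]$, let $\cC_j=\cC_0\cup\{c_j\}$. This class has pseudo-dimension at most $N+1$. The \emph{hidden router} $c_j$ looks up $z=z_w$ in the table and plays
\[
\bar c_j=(1-2\gamma)\,\Maj_j(u)\,\frac{1+z\mu_j(u)}{1+z\mu(u)} .
\]
The fraction lies in $[0,1+2\gamma]$, so $|\bar c_j|\le1$. The fraction is also the likelihood ratio of $Q_j$ to $Q$. Hence for every function $\Delta$,
\begin{equation}\label{eq:ratio}
\E_Q[\bar c_j\,\Delta]=(1-2\gamma)\,\E_{Q_j}[\Maj_j\,\Delta].
\end{equation}

\paragraph{Trainers}
For an objective $g$, define
\[
\Delta=\tfrac12\big(g(x,p,P)-g(x,p,R)\big)\in[-1,1],\qquad \Phi(u)=\E_Q[\Delta\mid u].
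\]
Among routers that never abstain, minimizing $g$ is the same as maximizing the \emph{gain} $\E_{\tab}[\bar r\Delta]$.

The \emph{plain answer} to $g$ is computed as follows. From $t^{O(1)}$ fresh examples, estimate every $\E_{\tab}[\Delta\chi_I]$ with $|I|\le J$ to within $\zeta/(2\sqrt N)$, with total failure probability at most $t^{-2}$. Let $\tilde\Phi$ be the polynomial with these coefficients. Return $\clip(\nu)$ for the $\nu\in\cV$ that maximizes $\ip{\nu}{\tilde\Phi}$. The maximizer has a closed form, so this takes time $t^{O(1)}$.

For $0\le j\le M$, the trainer $\mathcal O_j$ returns the plain answer if it is $\tau$-optimal in $\cC_j$. Otherwise it returns some $\tau$-optimal member of $\cC_j$. By construction, $\mathcal O_j$ is a valid trainer for $\cC_j$.

\subsection{Proof of Theorem~\ref{thm:reduction}}

The \emph{reference run} executes the system on $T_1,\dots,T_M$ for at most $t$ time steps, and gives the plain answer to every trainer call. It never uses a hidden router. Let $r_j$ be its output in step $j$.

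The first lemma lets us pass between the table and $Q$.

\begin{lemma}[Typical Runs]\label{lem:typical}
With probability $1-o(1)$ the reference run is \emph{typical}, in the following sense. For every call, $\|\tilde\Phi-\Phi^{\le J}\|_2\le\zeta$. Moreover, $\E_{\tab}$ and $\E_Q$ differ by at most $2^{-n}$ on each of $h\Delta$, $\bar c_j\Delta$, $\bar c_jG_j$ and $\bar r_jG_j$, for every call, every $j$, and every function $h(u)\in[-1,1]$.
\end{lemma}

The second says that the hidden router beats every router that does not know the table.

\begin{lemma}[The Hidden Router Wins]\label{lem:gap}
Every function $\bar r(u,w)\in[-1,1]$ satisfies $\E_Q[\bar c_jG_j]\ge\E_Q[\bar rG_j]+4\eps$.
\end{lemma}

The third says that a random majority is almost never better than the best polynomial, unless the objective correlates with $\chi_S$ times a low-degree parity.

\begin{lemma}[Masking]\label{lem:mask}
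Let $|S|\ge n/3$ be odd, and let $\phi:\{\pm1\}^n\to[-1,1]$. For all but an $e^{-q}$ fraction of $\sigma\in\{\pm1\}^n$,
\[
\ip{\Maj_{S,\sigma}}{\phi}\le\|\phi\|_*+\|(\phi\chi_S)^{\le J}\|_2+\zeta .
\]
\end{lemma}

The last says that such a correlation breaks LPN. For an index $j$ and a call $g$, define
\[
\phi(u)=\E_{Q_j}[\Delta\mid u],\qquad \psi(u)=\tfrac12\big(\E_Q[\Delta\mid u,z=1]-\E_Q[\Delta\mid u,z=-1]\big).
\]
Both take values in $[-1,1]$. Since $Q$ and $Q_j$ differ only in the conditional mean of $z$,
\begin{equation}\label{eq:Phi}
\Phi=\phi+\gamma s_j\chi_{S_j}\psi .
\end{equation}
We say that \emph{$j$ leaks} if some call made before step $j$ of the reference run has $\|(h\chi_{S_j})^{\le J}\|_2>\zeta$ for $h=\phi$ or for $h=\psi$.

\begin{lemma}[Leaks Break LPN]\label{lem:leak}
There is an LPN distinguisher of size $t^{O(1)}$ with advantage at least $\frac1{2M}\sum_j\Pr[j\text{ leaks}]-o(1)$.
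\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
Couple the reference run with the runs that use $\mathcal O_0,\dots,\mathcal O_M$ by giving them the same instance, coins and examples. The run with $\mathcal O_j$ agrees with the reference run for as long as the plain answers are $\tau$-optimal in $\cC_j$.

\emph{Step 1: the reference run often does not retrain.} Consider a call in a typical run. The chosen $\nu$ satisfies
\[
\ip{\nu}{\Phi}\ge\|\tilde\Phi\|_*-\zeta/2\ge\|\Phi\|_*-\zeta.
\]
Using \eqref{eq:clip} and $2^{-n}\le\zeta$, we get
\begin{equation}\label{eq:plain}
\text{gain of the plain answer}\ \ge\ \|\Phi\|_*-3\zeta .
\end{equation}
In the same way, every router in $\cC_0$ has gain at most $\|\Phi\|_*+2\zeta$. So a typical reference run coincides with the run that uses $\mathcal O_0$. That run retrains at most $M/2$ times in expectation. If $U_j$ is the event that the reference run completes step $j$ without retraining, then
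\begin{equation}\label{eq:half}
\frac1M\sum_j\Pr[U_j]\ge\frac12-o(1).
\end{equation}

\emph{Step 2: without a leak, $c_j$ stays hidden until step $j$.} Fix $j$. Condition on all pairs $(S_{j'},s_{j'})$, on all $\sigma^{j'}$ with $j'\ne j$, and on the reference run before step $j$. This fixes the functions $\phi$ of the at most $t$ calls made so far. The law $Q$ depends on $\sigma^j$ only through $s_j$, and $T_1,\dots,T_{j-1}$ do not depend on $\sigma^j$. So $\sigma^j$ is still uniform on half of the cube. Except with probability $2te^{-q}=o(1)$, it satisfies the bound of Lemma~\ref{lem:mask} for all these $\phi$.

Suppose that it does, that the run is typical, and that $j$ does not leak. For each call before step $j$, equations \eqref{eq:ratio} and \eqref{eq:Phi} give
\[
\E_Q[\bar c_j\Delta]=(1-2\gamma)\ip{\Maj_j}{\phi}\le\|\phi\|_*+2\zeta\le\|\Phi\|_*+\gamma\|\chi_{S_j}\psi\|_*+2\zeta\le\|\Phi\|_*+3\zeta .
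\]
The gain of $c_j$ is therefore at most $\|\Phi\|_*+4\zeta$. By \eqref{eq:plain}, the plain answer is within $7\zeta\le\tau$ of optimal in $\cC_j$. So the run with $\mathcal O_j$ agrees with the reference run until step $j$ begins.

\emph{Step 3: not retraining is then an error.} Suppose that $U_j$ also holds. Then the run with $\mathcal O_j$ outputs the same router $r_j$. By \eqref{eq:cost}, Lemma~\ref{lem:gap} and typicality,
\[
\Cost_{T_j}(r_j)-\Cost_{T_j}(c_j)\ge2\eps-2^{-n}>\eps .
\]
The system is $\eps$-competitive for the class $\cC_j$ and the trainer $\mathcal O_j$, so this has probability at most $1/10$. Hence, uniformly in $j$,
\[
\Pr[U_j]\le\Pr[j\text{ leaks}]+\tfrac1{10}+o(1).
\]
With \eqref{eq:half}, the average probability of a leak is at least $2/5-o(1)$. Lemma~\ref{lem:leak} gives a distinguisher of size $t^{O(1)}$ with advantage $1/5-o(1)\ge1/6$.
\end{proof}

\subsection{Proofs of the Lemmas}

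\begin{proof}[Proof of Lemma~\ref{lem:typical}]
Condition on the secrets and on the reference run, including the $t^{O(1)}$ rows drawn as examples. The other rows are still independent draws from $Q$. The functions $\mathbf 1[u=u']\Delta$, $\bar c_j\Delta$, $\bar c_jG_j$ and $\bar r_jG_j$ are now fixed functions of $(w,u,z,p)$ with values in $[-1,1]$. Over all calls, all $j$ and all $u'\in\{\pm1\}^n$, there are at most $2^{2n}$ of them.

For each one, the rows already drawn contribute at most $t^{O(1)}2^{-5n}\le2^{-2n-1}$ to $|\E_{\tab}-\E_Q|$. By Hoeffding's inequality, the other rows contribute more than $2^{-2n-1}$ with probability at most $2\exp(-2^n/8)$. So all these differences are at most $2^{-2n}$ with probability $1-o(1)$. Summing over $u'$ gives the claim for $h\Delta$.

In particular, $\E_{\tab}[\Delta\chi_I]$ is within $2^{-n}\le\zeta/(2\sqrt N)$ of $\hat\Phi(I)$. The estimates in the at most $t$ calls all succeed with probability at least $1-1/t$. In that case $\|\tilde\Phi-\Phi^{\le J}\|_2\le\zeta$ for every call.
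\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
Fix $\theta=\theta_{i,s}$. For any other threshold $\theta'$, the function $(\xi-\theta)_+$ is affine on the interval $[\theta'-\frac1{8n},\theta'+\frac1{8n}]$. Its mean is therefore the same whether or not the mass at $\theta'$ is split. The mass at $\theta$ itself is $\frac1{4n}$, and splitting it raises the mean by
\[
\kappa:=\frac1{4n}\cdot\frac12\cdot\frac1{8n}=\frac1{64n^2}.
\]
Thus
\[
\E[(\xi-\theta)_+\mid u,z]=\text{const}+\kappa\,\frac{1+su_i}2+\Big(\frac12-\theta\Big)\frac{1+z}4 .
\]
Let $k=|S_j|$. By \eqref{eq:hinge} and the choice of $\alpha_j$,
\[
\E[G_j\mid u,z]=\lambda(u)+\eta z,\qquad\text{where}\quad\lambda(u)=\frac\kappa{2k}\sum_{i\in S_j}\sigma^j_iu_i
\]
and $\eta\in[\frac1{16},\frac18]$ is a constant. Since $k$ is odd, $|\lambda|\ge\kappa/(2n)=1/(128n^3)\ge|\eta\mu|$ everywhere. Hence $|\lambda+\eta\mu|=\Maj_j\cdot(\lambda+\eta\mu)$.

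No other secret is contained in $S_j$, so $\ip{\Maj_j}{\mu_j}=0$. By \eqref{eq:maj} and the choice of $s_j$, it follows that $\ip{\Maj_j}{\mu}\le-\gamma/\sqrt{2k}$. Under $\E_Q$ the identifier is independent of the row, so
\[
\E_Q[\bar rG_j]\le\E|\lambda+\eta\mu|\le\E|\lambda|-\frac{\gamma}{16\sqrt{2k}} .
\]
On the other hand, \eqref{eq:ratio} and the bound $\E|\lambda|\le\kappa/(2\sqrt k)$ give
\[
\E_Q[\bar c_jG_j]=(1-2\gamma)\ip{\Maj_j}{\lambda+\eta\mu_j}=(1-2\gamma)\E|\lambda|\ge\E|\lambda|-\frac{\gamma\kappa}{\sqrt k}.
\]
The difference is at least $\gamma/(32\sqrt k)\ge4\eps$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mask}]
Suppose the set $E$ of violating $\sigma$ has density $\rho>e^{-q}$. Let $\nu$ be the average of $\Maj_{S,\sigma}$ over $\sigma\in E$. We show that $\ip{\nu}{\phi}$ obeys the stated bound, which is a contradiction.

Let $k=|S|$ and $\omega=e^2q/k$. For large $n$ we have $\omega\le n^{-2\delta}$ and $2q<k$. With $h=\mathbf 1_E/\rho$ we have $\hat\nu(I)=\widehat{\Maj}_S(I)\,\hat h(I)$. For $1\le i\le q$, combine Lemma~\ref{lem:level} with \eqref{eq:maj} and $\binom ki\ge(k/i)^i$ to get
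\[
\|\nu^{=i}\|_2^2\le\omega^i,\qquad\|\nu^{=k-i}\|_2^2\le\omega^i .
\]
For the second inequality, apply Lemma~\ref{lem:level} to $h\chi_S$, whose coefficient at $S\setminus I$ is $\hat h(I)$. The degrees strictly between $q$ and $k-q$ have total squared norm at most
\[
\binom kq^{-1}\|h\|_2^2\le(q/k)^qe^q\le\omega^q .
\]

Write $\nu=\nu_{\mathrm{low}}+\nu_{\mathrm{mid}}+\nu_{\mathrm{top}}$, where the first part has the degrees at most $J$ and the last has the degrees at least $k-J$.
\begin{itemize}
\item We have $\hat\nu(\emptyset)=0$ and $\sum_{i\ge1}(b\omega)^i\le1/4$, since $b\omega\le2n^{-\delta}$. So $\nu_{\mathrm{low}}\in\cV$, and $\ip{\nu_{\mathrm{low}}}{\phi}\le\|\phi\|_*$.
\item The function $\nu_{\mathrm{top}}\chi_S$ has degree at most $J$ and norm at most $1$. So $\ip{\nu_{\mathrm{top}}}{\phi}=\ip{\nu_{\mathrm{top}}\chi_S}{\phi\chi_S}\le\|(\phi\chi_S)^{\le J}\|_2$.
\item We have $\|\nu_{\mathrm{mid}}\|_2^2\le2\sum_{i>J}\omega^i+\omega^q\le2\omega^J\le\zeta^2$ by the choice of $J$. So $\ip{\nu_{\mathrm{mid}}}{\phi}\le\zeta$.
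\end{itemize}
Adding the three bounds completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:leak}]
The distinguisher picks a uniform $j\in[M]$, the secrets $(S_{j'},\sigma^{j'})$ for $j'\ne j$, and a uniform sign $s_j$. It can then compute $\mu_j$ and $T_1,\dots,T_{j-1}$. The unknown LPN secret $S$ plays the role of $S_j$.

It simulates the reference run until step $j$ begins. To produce an example, it takes a fresh challenge pair $(u,y)$ and draws $z$ with mean $\clip(\mu_j(u)+2\gamma s_jy)$. It then draws $p$ given $(u,z)$ and attaches a uniform identifier.

In the LPN case, $\E[y\mid u]=\chi_S(u)/2$, and $|S|$ is odd with probability $1/2$. Given that $|S|$ is odd, the secrets are good with probability $1-o(1)$. In that case no clipping occurs and the rows have law $Q$. The simulation then differs from the reference run only if an identifier repeats, which has probability $t^{O(1)}2^{-5n}=o(1)$.

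After the simulation, the distinguisher goes through every call, both $h\in\{\phi,\psi\}$, and every $I$ with $|I|\le J$. For each, it estimates $\E[y\,h(u)\chi_I(u)]$ to within $\zeta/(8\sqrt N)$ from fresh challenge pairs. This does not require $S$. Indeed, given $u$, one gets an unbiased estimate of $h(u)$ in $[-1,1]$ by evaluating $g$ on samples drawn using only $\mu_j$ and the law of $p$ given $(u,z)$. With $t^{O(1)}$ pairs, all estimates succeed with probability $1-o(1)$. The distinguisher accepts if some estimate exceeds $\zeta/(4\sqrt N)$ in absolute value.

If the labels are uniform, all the estimated quantities are zero, so it accepts with probability $o(1)$. In the LPN case they equal $\frac12\widehat{h\chi_S}(I)$. If $j$ leaks, one of them exceeds $\zeta/(2\sqrt N)$ in absolute value, and the distinguisher accepts whenever its estimates succeed.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:main}(b) and Corollary~\ref{cor:once}}

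Take an efficient system. Choose $t=\eps^{-O(1)}$ to exceed $1/\tau$, $\eps^{-2}$, and the time for setup and $\eps^{-2}$ steps when $m=1$ and inputs have at most $\eps^{-2}$ bits. Let $\delta=1/5$. The last displayed condition of Theorem~\ref{thm:reduction} holds whenever
\[
M\le2^{-24}\eps^{-2}n^{-8}.
\]

For Theorem~\ref{thm:main}(b), suppose $\LPN(n)\ge2^{n^a}$, and take $n=\lceil(\ln t)^{6+1/a}\rceil$. For small $\eps$ the other conditions hold, and $t^K<2^{n^a}$. So the system must retrain more than $M/2$ times in expectation on some instance. Any $C>8(6+1/a)$ works.

For the first claim of Corollary~\ref{cor:once}, we may assume $\eta<1$. Take $n=\lceil\eps^{-\eta/9}\rceil$ and $M=\lfloor2^{-24}\eps^{-2}n^{-8}\rfloor$. Then $t^K=n^{O(1)}$, and $M/2\ge\eps^{-2+\eta}$ for small $\eps$.

For the second claim, take $M=1$, $n=\lfloor(2^{11}\eps)^{-2/7}\rfloor$ and $t=e^{n^{1-4\delta}}$, now with an arbitrarily small fixed $\delta$. Then $t^K<\LPN(n)$ for small $\eps$. So a system that never retrains needs time more than $t$. \qed

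\section{Proofs from Section~\ref{sec:upper}}\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:upper} and Theorem~\ref{thm:main}(a)]
First suppose that every estimated advantage is accurate to within $\tau$. There are $2m|\Gamma|=\eta/\tau$ cells, so the errors in one check sum to at most $\eta$.

\emph{Number of updates.} The potential $\Psi(F)=\E[-\ln F(x)(\bar y)]$ is nonnegative and starts at $\ln|\Gamma|$. By Hoeffding's lemma, an update by $h$ at rate $\lambda$ changes it by
\[
-\lambda\,\E\,h(x,\bar y)+\E_x\ln\E_{p\sim F(x)}e^{\lambda h(x,p)}\le-\lambda\,\adv_F(h)+\lambda^2/2 .
\]
A test used in step 1 has advantage at least $\tau$, so the potential falls by at least $\tau^2/2$. The function used in step 4 is a test because $\sum_eh_{r,e}\le1$. Its advantage is at least $2\eta-\eta$, so the potential falls by at least $\eta^2/2$. Hence there are at most $2\ln|\Gamma|/\tau^2$ updates in all, and at most $2\ln|\Gamma|/\eta^2$ repairs. After setup, the trainer is called only following a repair. The value $F(x)$ is computed in polynomial time by replaying the updates in order.

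\emph{Regret.} Define the simulated cost
\[
\Sim_T(r)=\E_x\sum_ar_a(x)\,\E_{p\sim F(x)}\Cost(p,f(x),a;T).
\]
For a proper loss with values in $[0,1]$, both $p\mapsto L(p,v)$ and $p\mapsto L(p,p)$ are $\frac12$-Lipschitz in $\ell_1$ \citep[Lemma~A.2]{peale}. Also $\E\|\bar y-f^*(x)\|_1\le\sqrt{d/k}\le\eta$. So replacing $f^*(x)$ by $\bar y$ changes $\Cost_T(r)$ by at most $\eta/2$. In the remaining difference from $\Sim_T(r)$ the penalties cancel. What is left is a combination of the numbers $\adv_F(h_{r,e})$ with coefficients in $[0,1]$. Therefore, for all $T$ and $r$,
\[
|\Cost_T(r)-\Sim_T(r)|\le\Disc_F(r)+\eta/2 .
\]

The objective in step 1 has value $-s\,\adv_F(h_{c,e})$ at a router $c$. When that step ends, each estimate is at most $2\tau$, its error is at most $\tau$, and the tolerance is $\tau$. So every $c\in\cC$ has $|\adv_F(h_{c,e})|\le4\tau$ for all $e$, and $\Disc_F(c)\le4\eta$. A router $r$ that passes the check has $\Disc_F(r)\le3\eta$ and minimizes $\Sim_T$. Hence for every $c\in\cC$,
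\[
\Cost_T(r)\le\Sim_T(r)+\tfrac72\eta\le\Sim_T(c)+\tfrac72\eta\le\Cost_T(c)+8\eta=\Cost_T(c)+\eps .
\]

\emph{Accuracy of the estimates.} In step 1 we apply Hoeffding's inequality to fresh examples. For step 3, note that $F$ is fixed when the calibration set is drawn. Consider the best responses to all real cost arrays indexed by $(p,v,a)$, which include those of all configurations. For each of them, the set of queries receiving a given action is an intersection of two halfspaces in the features
\[
\big(\mathbf 1[f(x)=v]\,F(x)(p)\big)_{v,p}.
\]
These sets have VC dimension $O(m|\Gamma|)$. Each advantage $\adv_F(h_{r,e})$ is the mean of the indicator of such a set times a fixed bounded function. By uniform convergence, a calibration set of polynomial size gives accuracy $\tau$ for all best responses and all cells at once, with any prescribed inverse-polynomial failure probability. This covers adaptively chosen configurations.

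Up to the first inaccurate estimate, only polynomially many samples and calibration sets are drawn. A union bound gives overall success probability $9/10$, which proves Theorem~\ref{thm:upper}. For Theorem~\ref{thm:main}(a), let the system always predict once it would exceed either bound on the number of updates. Its bounds on time and retraining then hold with certainty.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:zero}]
During setup, search for a best response that fails the check on the stored set. If there is one, repair $F$, run steps 1 and 2, and search again. The analysis above covers best responses to all cost arrays, so the number of rounds is polynomial. When the search finds nothing, no later check can fail. It remains to carry out the search efficiently.

In case (i), fix a loss from the list. The decisions on the stored set depend only on the signs of polynomially many affine functions of $(\alpha,\beta)$. The corresponding lines cut the plane into polynomially many faces, which can be enumerated.

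In case (ii), search over all cost arrays. The arrays that produce given decisions on the stored set are the solutions of a system of linear inequalities. So if some array fails the check, then one of polynomial bit length does. Finding it is an $\mathrm{NP}$ search problem.
\end{proof}

\end{document}
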